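# Inference in Regression Discontinuity Designs with High-Dimensional Covariates without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the post-Lasso regression discontinuity estimator of Kreiß and Rothe (2023), which selects among $p$ covariates with a pilot bandwidth $b$ and a penalty $\lambda$, and then runs one local linear regression with bandwidth $h$. We show that it is asymptotically normal if $d_n\lambda\sqrt{b/h}\to0$, where $d_n$ is an effective dimension that never exceeds $\lambda^{-2}$, and that this condition is sharp. With $s$ relevant covariates, it relaxes the known requirement $s\log p=o(\sqrt{nh})$ to $s^2\log p=o(nh)$. Without any sparsity, it can be met by a small pilot bandwidth, and the estimator is then as precise as the best linear adjustment with $m$ covariates whenever $m^2\log p=o(nh)$. This range is also sharp. If the two bandwidths have the same order, the conclusions hold for $m$ up to a small power of $nh$, at all but a vanishing fraction of the penalties in a suitable interval. This proves a conjecture of Kreiß and Rothe for their unmodified estimator.

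## 1 Introduction

In a regression discontinuity (RD) design, treatment switches on when a running variable crosses a cutoff, and its effect is estimated by local linear regression around that point (Hahn, Todd and van der Klaauw, 2001). Adding predetermined covariates to the regression can reduce the variance (Calonico et al., 2019). When there are too many to include, Kreiß and Rothe (2023), henceforth KR, choose among them with a kernel-weighted Lasso and run the usual regression on those chosen.

The main theorem of KR gives asymptotic normality of this estimator under approximate sparsity: some $s$ covariates must leave a residual that is nearly uncorrelated with all the others. It also requires $s\log p=o(\sqrt{nh})$, bandwidths of the same order, and a condition, (MS), that separates large from small coefficients. In their Remark 3.5, KR conjecture that with a suitable penalty the estimator is, even without sparsity, as precise as every linear adjustment based on a moderate number of covariates. They leave the required non-sparse theory open.

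In this paper, we develop that theory and obtain three results.

1. The estimator is asymptotically normal under the single rate condition $d_n\lambda\sqrt{b/h}\to0$ (Theorem 1). In the sparse setting this reads $s^2\log p=o(nh)$, and (MS) is not needed. For bounded $s$, the admissible order of $\log p$ rises from $o(\sqrt{nh})$ to $o(nh)$.
2. The conjecture holds (Theorem 2). With a small pilot bandwidth, "moderate" can mean any $m$ with $m^2\log p=o(nh)$. With $b\asymp h$, it can mean a small positive power of $nh$.
3. Neither the rate condition nor the range $m^2\log p=o(nh)$ can be improved for tuning parameters that are fixed in advance (Theorem 3).

Since there is no distinguished set of covariates, we impose tail and covariance smoothness conditions on all short linear combinations of the variables. In this respect our assumptions are stronger than those of KR; see Section 3.1.

The closest other result on this type of estimator is due to Arai, Otsu and Seo (2021), who also require sparsity and $s\log p=o(\sqrt{nh})$. Noack, Olma and Rothe (2026) study a different, cross-fitted estimator. It accommodates general learners and more complex adjustments than the ones considered here, provided that the fitted adjustment concentrates around a deterministic function. Their theory does not cover the estimator of KR, and Theorem 1 requires no such concentration. Ma, Sasaki and Yu (2026) treat nonlinear estimands with a fixed number of covariates. Lasso adjustments in experiments are studied by Bloniarz et al. (2016) and Wager et al. (2016).

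Our proofs borrow several ideas. Comparing the Lasso with its population version follows van de Geer (2018) and Zhao, Witten and Shojaie (2021). The sparse eigenvalue arguments are those of Bickel, Ritov and Tsybakov (2009) and Belloni and Chernozhukov (2013), and the variance comparison is in the spirit of Greenshtein and Ritov (2004). A small pilot bandwidth resembles fitting on a small share of the sample (Cox, 1975; Su et al., 2023), although here the pilot observations stay in the final regression. That coefficients near a selection threshold distort inference is known from Leeb and Pötscher (2005). The iteration in Lemma A.6 is modeled on the hole-filling method of Widman (1971).

Section 2 describes the setting and the estimator. Section 3 states the assumptions and main results, Section 4 shows sharpness, and Section 5 concludes. The proofs are in the Appendix.

## 2 Setup and Method

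### 2.1 Setup and Preliminaries

We observe $n$ independent copies of $(Y,X,Z)$, with outcome $Y$, running variable $X$ and covariates $Z\in\mathbb R^p$. The law of $X$ is fixed and has density $f_X$. The dimension $p$ and the law of $W=(Y,Z^\top)^\top$ given $X$ may change with $n$. Treatment is $T=\mathbb 1(X\ge0)$. We write $\mu_A(x)=\mathbb E(A|X=x)$, and subscripts $\pm$ denote one-sided limits at zero. The parameter of interest is $\tau_Y=\mu_{Y+}-\mu_{Y-}$.

Let $K_h(x)=K(x/h)/h$ and $V_i=(1,T_i,X_i/h,T_iX_i/h)^\top$. For $J\subseteq\{1,\dots,p\}$, the linear adjustment estimator $\hat\tau_h(J)$ is the coefficient on $T_i$ in the regression of $Y_i$ on $V_i$ and $(Z_i^{(k)})_{k\in J}$ with weights $K_h(X_i)$. Without covariates it equals $\sum_i\ell_iY_i$, with weights $\ell_i$ that depend only on $X_1,\dots,X_n$.

Put $\Omega(x)=\operatorname{Var}(W|X=x)$ and $\Omega=\Omega_++\Omega_-$. For $\gamma\in\mathbb R^p$, let $v_\gamma=(1,-\gamma^\top)^\top$ and $\sigma^2(\gamma)=v_\gamma^\top\Omega v_\gamma$. Let $\gamma(J)$ minimize $\sigma^2$ among vectors supported on $J$. The bias and variance constants of $\hat\tau_h(J)$ are
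$$
\mathcal B(J)=\frac{C_{\mathcal B}}2\,v_{\gamma(J)}^\top(\mu_{W+}''-\mu_{W-}''),\qquad
\mathcal S^2(J)=\frac{C_{\mathcal S}}{f_X(0)}\,\sigma^2(\gamma(J)).
$$
Here $C_{\mathcal B}=\int_0^1u^2K^*(u)\,du$ and $C_{\mathcal S}=\int_0^1K^*(u)^2du$, where
$$
K^*(u)=K(u)\frac{\kappa_2-\kappa_1u}{\kappa_0\kappa_2-\kappa_1^2},\qquad \kappa_j=\int_0^1u^jK(u)\,du .
$$

### 2.2 The Post-Lasso Method

The procedure of KR has two steps.

1. Let $\hat\mu=n^{-1}\sum_iK_b(X_i)Z_i$ and $\hat w_k^2=(b/n)\sum_i(K_b(X_i)Z_i^{(k)}-\hat\mu_k)^2$. Compute
$$
(\tilde\theta,\tilde\gamma)\in\operatorname*{argmin}_{\theta,\gamma}\ \frac1{2n}\sum_{i=1}^nK_b(X_i)\big(Y_i-V_i^\top\theta-Z_i^\top\gamma\big)^2+\lambda\sum_{k=1}^p\hat w_k|\gamma_k| .
$$
2. Report $\hat\tau_h(\hat J)$, where $\hat J=\{k:\tilde\gamma_k\ne0\}$.

Ties in the first step are broken by any measurable rule that uses only observations with $|X_i|\le b$. We estimate the variance constant by $\hat{\mathcal S}^2=nh\sum_i\ell_i^2\hat r_i^2$, where the $\hat r_i$ are the second-step residuals.

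### 2.3 Overview of Main Result

Let $r(J,b)$ be the residual of the population regression of $Y$ on $V$ and $(Z^{(k)})_{k\in J}$ with weight $K_b(X)$, and let $w_k^2=b\operatorname{Var}(K_b(X)Z^{(k)})$. Call $J$ *adequate* if
$$
\big|\mathbb E\big(K_b(X)Z^{(k)}r(J,b)\big)\big|\le\lambda w_k/4\quad\text{for all }k .
$$
The set of all covariates is always adequate. With $s_n$ the size of the smallest adequate set, the *effective dimension* is
$$
d_n=\min\{1+s_n,\ \lambda^{-2}\}.
$$
This definition does not restrict the distribution. Our rate condition is
$$
d_n\,\lambda\,\sqrt{b/h}\to0. \tag{2.1}
$$

To see its origin, suppose that $d_n$ covariates have coefficients right at the selection threshold, so that sampling noise decides which of them are dropped. Each dropped covariate changes the estimate by about $\lambda$ times its sample imbalance across the cutoff. Only the part of that imbalance which comes from the pilot window can be correlated with the decision, and its relative size is $\sqrt{b/h}$. These changes can add up to $d_n\lambda\sqrt{b/h}$ standard errors. We show that nothing worse happens.

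## 3 Theoretical Analysis

### 3.1 Assumptions

Call a vector *short* if it has at most $\sqrt{nh}$ non-zero entries. Below, $\bar C$ is a fixed constant, $x\neq0$ ranges over a fixed neighborhood of zero, and $v$ ranges over short unit vectors in $\mathbb R^{p+1}$.

**Assumption (K):** (Kernel). *$K$ is a continuous, symmetric probability density that vanishes outside $[-1,1]$.*

**Assumption (BW):** (Bandwidth and Dimension). *$nh\to\infty$, $nh^5\le\bar C$ and $p\to\infty$.*

**Assumption (TP):** (Tuning Parameters). *$b\le\bar Ch$, $\lambda\to0$ and $\lambda\ge C_\lambda\sqrt{\log p/(nb)}$, where $C_\lambda$ is a sufficiently large constant depending on $K$, $f_X$ and $\bar C$.*

These conditions allow for the mean squared error optimal order of $h$ and for undersmoothing. The proofs in KR also take the penalty to be a large multiple of $\sqrt{\log p/(nb)}$.

**Assumption (D):** (Differentiability). *$f_X$ is Lipschitz near zero and $f_X(0)>0$. On each side of zero, every coordinate of $\mu_W$ is three times differentiable, and it and its derivatives are bounded by $\bar C$. The function $\mu_Z$ is continuous at zero. Moreover, $|v^\top(\Omega(x)-\Omega_\pm)v|\le\bar C|x|$ for $\pm x>0$.*

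**Assumption (RSE):** (Restricted Sparse Eigenvalues). *$\bar C^{-1}\le v^\top\Omega v\le\bar C$.*

**Assumption (TB):** (Tail Behavior). *With $\varepsilon=W-\mu_W(X)$, we have $\mathbb E\big(\exp((v^\top\varepsilon)^2/\bar C)\,\big|\,X=x\big)\le2$.*

KR restrict tails and smoothness only for single covariates, their products and the residual of their target set, and they assume eigenvalue and compatibility conditions on sample matrices. Our conditions are uniform over short combinations, and we derive the sample eigenvalue bounds from them. None of them limits how many covariates are related to the outcome.

### 3.2 Main Result and Discussion

**Theorem 1.** *Suppose that the assumptions of Section 3.1 and (2.1) hold. Then*
$$
\frac{\sqrt{nh}\big(\hat\tau_h(\hat J)-\tau_Y-h^2\mathcal B(\hat J)\big)}{\mathcal S(\hat J)}\overset d\to\mathcal N(0,1),\qquad
\frac{\hat{\mathcal S}}{\mathcal S(\hat J)}\overset P\to1. \tag{3.1}
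$$
*Moreover, for every $m_n=o(\min\{\lambda^{-2},\sqrt{nh}\})$,*
$$
\mathcal S^2(\hat J)\le\min_{|J|\le m_n}\mathcal S^2(J)+o_P(1). \tag{3.2}
$$

In the sparse setting, this gives the conclusion of KR at a weaker rate and without (MS).

**Corollary 3.1.** *Let (K), (BW), (D), (RSE) and (TB) hold, and let $h/\bar C\le b\le \bar Ch$. Suppose that non-empty deterministic sets $J_n$ satisfy the approximate sparsity condition*
$$
\max_k\big|\mathbb E\big(K_b(X)Z^{(k)}r(J_n,b)\big)\big|=O\big(\sqrt{\log p/(nb)}\big),
$$
*and that $|J_n|^2\log p=o(nh)$. If $\lambda$ is a large enough constant multiple of $\sqrt{\log p/(nb)}$, then (3.1) holds with $\mathcal B(J_n)$ and $\mathcal S(J_n)$ in place of $\mathcal B(\hat J)$ and $\mathcal S(\hat J)$.*

The next theorem makes no sparsity assumption. Part (a) follows from Theorem 1. Part (b) needs a separate argument, because (2.1) may fail there.

**Theorem 2.** *Let (K), (BW), (D), (RSE) and (TB) hold.*

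*(a) Let $m_n\ge1$ satisfy $m_n^2\log p=o(nh)$, and choose*
$$
nb=(m_n\log p)^{1/2}(nh\log p)^{1/4},\qquad \lambda=C_\lambda\sqrt{\log p/(nb)} .
$$
*Then (TP), (3.1) and (3.2) hold.*

*(b) There is an $\alpha>0$, depending only on $\bar C$, with the following property. Let $b\asymp h$, let $(b,\lambda_0)$ satisfy (TP), and let $\lambda_0\ge(nh)^{-\alpha}$. Then there are deterministic sets $\Lambda_n\subseteq[\lambda_0,2\lambda_0]$ of Lebesgue measure $(1-o(1))\lambda_0$ such that (3.1) and (3.2) hold for every sequence $\lambda\in\Lambda_n$ and every $m_n=o(\lambda_0^{-2})$.*

The sets $\Lambda_n$ depend on the distribution. Since they fill almost the whole interval, the conclusions also hold for a penalty drawn uniformly from $[\lambda_0,2\lambda_0]$, independently of the data.

**Remark 3.2** (Asymptotic Bias). If $\mu_Z''$ is continuous at zero, $\mathcal B(\hat J)$ equals the bias constant of the estimator without covariates. In general it is random and of order $O_P(\sqrt{d_n})$. Under either theorem, the usual normal interval based on $\hat{\mathcal S}$ is therefore valid if $nh^5\to0$ in the first case, and if $nh^5d_n\to0$ in the second.

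**Remark 3.3** (Asymptotic Variance). By Proposition A.3, $\mathcal S^2(J)$ is the asymptotic variance of $\hat\tau_h(J)$ along any deterministic sequence of sets with $|J|=o(\sqrt{nh})$. Hence (3.2) is the comparison in the conjecture of KR, and the competing set may be chosen with full knowledge of the distribution.

**Remark 3.4** (Role of the Lasso). Proposition A.3 also gives (3.1) for any rule that selects at most $k_n\ge1$ covariates from the pilot observations, such as a cross-validated Lasso. It suffices that $nb\to\infty$ and $k_n\log p=o(\min\{\sqrt{nh},h/b\})$: take $d=k_n\log p$, $E=\emptyset$ and $\gamma^*=0$ there. The sharp rate uses more about the Lasso, namely that all but $O_P(d_n/\log p)$ of its selections lie in one deterministic set of size $O(d_n)$.

## 4 Sharpness

**Theorem 3.** *Let $K$ be the triangular kernel, let $X$ be uniform on $[-1/2,1/2]$, and let $\bar C$ exceed a universal constant. Let $p,h,b,\lambda$ be deterministic sequences that satisfy (BW), (TP) and $b\le h$.*

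*(a) Let $q_n\le\min\{p,\lambda^{-2}\}$ be integers with $\limsup q_n\lambda\sqrt{b/h}>0$. There are distributions satisfying (D), (RSE) and (TB) in which the covariates are uncorrelated, at most $q_n$ of them are correlated with the outcome, and the first statistic in (3.1) converges along a subsequence to $\mathcal N(-c,1)$ with $c>0$.*

*(b) Let $1\le m_n\le p$. If (3.1) and (3.2) hold for every sequence of distributions satisfying (D), (RSE) and (TB), then $m_n^2\log p=o(nh)$.*

The distributions in part (a) have $s_n\le q_n$. So (2.1) and the rate in Corollary 3.1 cannot be relaxed even under exact sparsity. Taking $b=h$ and $q_n=\lfloor\lambda^{-2}\rfloor\le p$ shows that the exceptional penalties in Theorem 2(b) cannot be dispensed with. Part (b) is the converse of Theorem 2(a).

## 5 Concluding Remarks

The post-Lasso RD estimator does not need sparsity. Its main difficulty comes from covariates near the selection threshold, whose influence can be removed by a small pilot bandwidth or by avoiding a few penalty values. One question remains open. Our exponent $\alpha$ is small and deteriorates with the condition number, and we do not know the largest $m$ attainable when $b\asymp h$ and the penalty may depend on the distribution or the data. All results are asymptotic, and we have not studied finite-sample tuning.

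## Appendix A: Proofs

### A.1 Notation and Overview

Put $N=nh$ and $N_b=nb$. Constants $C$ may depend on $K$, $f_X$ and $\bar C$, but not on $C_\lambda$, and inequalities hold for large $n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The outcome is coordinate $0$ of $W$. Since $h^2\le C/\sqrt N$, the condition $d=o(\sqrt N)$ implies $h\sqrt d\to0$.

For $g\in\{b,h\}$, let $V_g=(1,T,X/g,TX/g)^\top$ and write $K_g=K_g(X)$. With $\mathbb E_n$ the sample mean, define
$$
Q_g=\mathbb E(K_gV_gV_g^\top),\qquad \hat Q_g=\mathbb E_n(K_gV_gV_g^\top),\qquad \check W_g=W-\mathbb E(K_gWV_g^\top)Q_g^{-1}V_g,
$$
$$
\hat D_g=\mathbb E_n(K_gV_g\check W_g^\top),\qquad M_g=\mathbb E(K_g\check W_g\check W_g^\top),\qquad \hat M_g=\mathbb E_n(K_g\check W_g\check W_g^\top)-\hat D_g^\top\hat Q_g^{-1}\hat D_g .
$$
After minimizing over $\theta$, the population and sample least squares criteria are $v_\gamma^\top M_gv_\gamma$ and $v_\gamma^\top\hat M_gv_\gamma$. Let $\gamma_g(J)$ minimize the former among vectors supported on $J$.

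Let $G$ and $\hat G$ be the covariate blocks of $M_b$ and $\hat M_b$. Let $c(\gamma)$ and $\hat c(\gamma)$ be the covariate parts of $M_bv_\gamma$ and $\hat M_bv_\gamma$. The *population Lasso* $\gamma^\lambda$ is a minimizer of $\frac12v_\gamma^\top M_bv_\gamma+\lambda\sum_kw_k|\gamma_k|$. The optimality conditions are
$$
c_k(\gamma^\lambda)=\lambda w_kz_k^\lambda,\qquad \hat c_k(\tilde\gamma)=\lambda\hat w_k\tilde z_k, \tag{A.1}
$$
where $z^\lambda$ and $\tilde z$ are subgradients of $\|\cdot\|_1$ at $\gamma^\lambda$ and $\tilde\gamma$. The deterministic set $E_\lambda=\{k:|z_k^\lambda|\ge1/2\}$ contains the support of $\gamma^\lambda$.

Write $\zeta=\sqrt N\sum_i\ell_i\varepsilon_i=\zeta^{\rm in}+\zeta^{\rm out}$, where $\zeta^{\rm in}$ collects the terms with $|X_i|\le b$. Finally, call a random set $\hat J$ *$d$-localized with core $E$* if $E$ is deterministic, $|E|=O(d)$ and $|\hat J\setminus E|\log p=O_P(d)$.

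*Proof of Theorem 1.* By (TP) and (2.1), $d_n^2\log p=o(N)$. Lemma A.5 shows that $\hat J$ is $d_n$-localized with core $E_\lambda$, and that
$$
\sqrt{d_nb/h}\,\|\gamma(\hat J)-\gamma^\lambda\|=O_P\big(d_n\lambda\sqrt{b/h}+h\sqrt{d_n}\big)=o_P(1).
$$
Proposition A.3 with $\gamma^*=\gamma^\lambda$ gives (3.1), and Lemma A.5(d) gives (3.2). ∎

*Proof of Corollary 3.1.* The $w_k$ are bounded below by Lemma A.1, so $J_n$ is adequate. Hence $d_n\le1+|J_n|$ and Theorem 1 applies. By Lemma A.5(a)–(c), $\gamma(\hat J)-\gamma(J_n)$ has $O_P(|J_n|)$ non-zero entries and norm $O_P(\lambda|J_n|^{1/2}+h)$. Its $\ell_1$ norm is thus $o_P(1)$. So are $\mathcal B(\hat J)-\mathcal B(J_n)$ and $\mathcal S(\hat J)-\mathcal S(J_n)$, and $\sqrt Nh^2$ is bounded. ∎

*Proof of Theorem 2(a).* Let $t_n=(m_n^2\log p/N)^{1/4}\to0$. Then $b/h=t_n\sqrt{\log p/N}\to0$, $m_n\lambda^2=C_\lambda^2t_n$, and $d_n\lambda\sqrt{b/h}\le\lambda^{-1}\sqrt{b/h}=t_n/C_\lambda$. Apply Theorem 1. ∎

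### A.2 Preliminary Results

By (K), (D) and Chebyshev's inequality, $Q_g$ is within $O(g)$ of a fixed positive definite matrix, and $\hat Q_g=Q_g+O_P((ng)^{-1/2})$. So the event $\mathcal G$ that, for both $g$, $\|\hat Q_g^{-1}\|\le C$ and at most $Cng$ of the $X_i$ lie in $[-g,g]$ has probability tending to one.

The weight $\ell_i$ is the second entry of $n^{-1}\hat Q_h^{-1}V_iK_h(X_i)$. Thus $|\ell_i|\le C/N$ on $\mathcal G$, $\sum_i\ell_iV_i=(0,1,0,0)^\top$, and uniformly in $i$,
$$
N\ell_i=\frac{\operatorname{sign}(X_i)K^*(|X_i|/h)}{f_X(0)}+K(X_i/h)\,O_P(h+N^{-1/2}). \tag{A.2}
$$
Summing over either side of the cutoff gives
$$
\sum_{\pm X_i>0}\ell_iX_i^2=\pm h^2\big(C_{\mathcal B}+O_P(h+N^{-1/2})\big),\qquad
N\sum_{\pm X_i>0}\ell_i^2\overset P\to\frac{C_{\mathcal S}}{f_X(0)}. \tag{A.3}
$$

**Lemma A.1.** *For $g\in\{b,h\}$, short unit vectors $v$ and $|x|\le g$,*
$$
|\mathbb E(v^\top\check W_g|X=x)|\le Ch,\qquad |v^\top(M_g-f_X(0)\Omega/2)v|\le Ch .
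$$
*If $|J|+1\le\sqrt N$, then $\|\gamma(J)\|\le C$ and $\|\gamma_g(J)-\gamma(J)\|\le Ch$. Also $\underline w\le w_k\le\bar w$ for positive constants $\underline w,\bar w$.*

*Proof.* On $[-g,g]$, each coordinate of $\mu_W$ is within $Cg^2$ of a linear function of $V_g$, and the weighted projection on $V_g$ is bounded in the supremum norm. The conditional mean is therefore at most $Ch^2\|v\|_1\le Ch^2N^{1/4}\le Ch$. It follows that $v^\top M_gv=\mathbb E(K_g\,v^\top\Omega(X)v)+O(h^2)$, and (D) gives the second bound. The claims on the coefficients follow from (RSE) and the normal equations. Finally, $b\,\mathbb E(K_b^2\Omega_{kk}(X))\le w_k^2\le b\,\mathbb E((K_bZ^{(k)})^2)$. ∎

**Lemma A.2.** *(a) Let $u,v$ be deterministic short unit vectors and $1\le t\le ng$. The probability that $\mathcal G$ occurs and $|u^\top(\hat M_g-M_g)v|+\|\hat D_gv\|>C\sqrt{t/(ng)}$ is at most $Ce^{-t}$. With $g=b$, the same bound holds for $|\hat w_k-w_k|$, and $\mathbb E(\hat w_k-w_k)^2\le C/N_b$.*

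*(b) Let $1\le d=o(\sqrt N)$, let $\hat J$ be $d$-localized with core $E$, and put $A=\{0\}\cup E\cup\hat J$. Then*
$$
\|\zeta_A\|=O_P(\sqrt d),\qquad \|\zeta_A^{\rm in}\|=O_P(\sqrt{db/h}),\qquad
\Big\|\Big(N\sum_i\ell_i^2\varepsilon_i\varepsilon_i^\top-\frac{C_{\mathcal S}\Omega}{f_X(0)}\Big)_{AA}\Big\|=o_P(1).
$$
*If $d=o(ng)$, then also $\|(\hat M_g-M_g)_{AA}\|+\|(\hat D_g)_{\cdot A}\|=O_P(\sqrt{d/(ng)})$.*

*Proof.* (a) Given $X=x\in[-g,g]$, the variables $u^\top\check W_g$, $v^\top\check W_g$, $Z^{(k)}$ and the entries of $V_g$ are uniformly sub-Gaussian. For any two of them, $U$ and $U'$, we thus have $\mathbb E|K(X/g)UU'|^j\le j!\,C^jg$ for all $j\ge1$. By Bernstein's inequality,
$$
|(\mathbb E_n-\mathbb E)(K_gUU')|\le C\sqrt{t/(ng)}
$$
with probability at least $1-2e^{-t}$. The same holds with $K^2$ in place of $K$. The tail bounds follow from $\mathbb E\hat D_g=0$, the definition of $\hat M_g$, the identity $\hat w_k^2=b\,\mathbb E_n(K_bZ^{(k)})^2-b\hat\mu_k^2$, and $|\hat w_k-w_k|\le|\hat w_k^2-w_k^2|/\underline w$. The two averages in that identity have bounded means and fourth central moments of order $N_b^{-2}$, which gives the last claim.

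(b) For a large constant $L$, with probability as close to one as desired, $A=\{0\}\cup E\cup F$ with $|F|\le Ld/\log p$. There are at most $e^{2Ld}$ such sets, each of size $O(d)$. Take a $1/4$-net of the unit sphere on each of them. This gives $e^{O(d)}$ deterministic short vectors, and each norm in the statement is at most twice the maximum of the corresponding linear or quadratic form over these vectors.

The last claim now follows from (a) and a union bound, with $t$ a large multiple of $d$. For the others, condition on $X_1,\dots,X_n$. On $\mathcal G$, the sums $v^\top\zeta$ and $v^\top\zeta^{\rm in}$ are sub-Gaussian with variance proxies $C$ and $Cb/h$. The sum $N\sum_i\ell_i^2(v^\top\varepsilon_i)^2$ is within $C\sqrt{t/N}$ of its conditional mean with probability at least $1-2e^{-t}$. By (A.3) and (D), that mean is $C_{\mathcal S}v^\top\Omega v/f_X(0)+o_P(1)$, uniformly in $v$. Apply the same union bound. ∎

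### A.3 A Result for General Selection Rules

This subsection uses (TP) only through $b\le\bar Ch$ and $nb\to\infty$.

**Proposition A.3.** *Let $1\le d=o(\sqrt N)$, and let $\hat J$ be any $d$-localized set with core $E$.*

*(a) We have $\hat{\mathcal S}/\mathcal S(\hat J)\to1$ in probability, and*
$$
\sqrt N\big(\hat\tau_h(\hat J)-\tau_Y-h^2\mathcal B(\hat J)\big)=v_{\gamma(\hat J)}^\top\zeta+o_P(1).
$$

*(b) Suppose that $\hat J$ depends only on the observations with $|X_i|\le b$. If $\sqrt{db/h}\,\|\gamma(\hat J)-\gamma^*\|=o_P(1)$ for a deterministic $\gamma^*$ supported on $E$ with $\|\gamma^*\|=O(1)$, then (3.1) holds.*

*Proof.* (a) Let $\hat\gamma$ be the second-step coefficient, and put $\hat v=v_{\hat\gamma}$ and $v=v_{\gamma(\hat J)}$. Lemmas A.1 and A.2(b) and (RSE) give $\|\hat v-v\|=O_P(\sqrt{d/N}+h)$. By partitioned regression, $\hat\tau_h(\hat J)=\hat v^\top\sum_i\ell_iW_i$. One-sided Taylor expansions, (A.3) and the continuity of $\mu_Z$ yield
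$$
\sum_i\ell_i\mu_W(X_i)=(\tau_Y,0,\dots,0)^\top+h^2(B+R),
$$
where $B=C_{\mathcal B}(\mu_{W+}''-\mu_{W-}'')/2$ has bounded entries and $\|R\|_\infty=O_P(h+N^{-1/2})$. The remainder in the claimed expansion is therefore
$$
(\hat v-v)^\top(\zeta+\sqrt Nh^2B)+\sqrt Nh^2\,\hat v^\top R=O_P\big(d/\sqrt N+h\sqrt d\big)=o_P(1).
$$

Next, uniformly over $|X_i|\le h$,
$$
\hat r_i=\hat v^\top(\check W_{h,i}-\hat D_h^\top\hat Q_h^{-1}V_i)=\hat v^\top\varepsilon_i+O_P(h+\sqrt{d/N}).
$$
Lemma A.2(b) then gives $\hat{\mathcal S}^2=\mathcal S^2(\hat J)+o_P(1)$. By (RSE) and Lemma A.1, $\mathcal S^2(\hat J)$ lies between two positive constants with probability tending to one.

(b) Passing to subsequences, assume that $b/h$ converges.

If the limit is positive, then $(v-v_{\gamma^*})^\top\zeta=o_P(1)$ and $\sigma^2(\gamma(\hat J))=\sigma^2(\gamma^*)+o_P(1)$. Given $X_1,\dots,X_n$, the variable $v_{\gamma^*}^\top\zeta$ is a sum of independent centered terms. Its variance is $C_{\mathcal S}\sigma^2(\gamma^*)/f_X(0)+o_P(1)$, and the third absolute moments sum to $O_P(N^{-1/2})$. The Berry–Esseen theorem gives the claim.

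If the limit is zero, then
$$
|v^\top\zeta^{\rm in}|\le|v_{\gamma^*}^\top\zeta^{\rm in}|+\|\gamma(\hat J)-\gamma^*\|\,O_P(\sqrt{db/h})=o_P(1).
$$
Condition on $X_1,\dots,X_n$ and on the pilot observations. Then $v$ is fixed, and $v^\top\zeta^{\rm out}$ is a sum of independent centered terms. Its variance is $\mathcal S^2(\hat J)+o_P(1)$, because the omitted terms contribute $O_P(b/h)$. The Berry–Esseen theorem applies as before. ∎

### A.4 Localizing the Lasso

**Lemma A.4.** *Let $H$ be positive semi-definite, $S$ an index set and $k\geq1$ an integer. Suppose that all principal submatrices of $H$ of order at most $|S|+k$ have eigenvalues in $[\phi,\Phi]$, with $\phi>0$. Let $a>0$, $u\ge0$ and $\delta$ satisfy*
$$
\delta^\top H\delta+a\|\delta_{S^c}\|_1\le u\|\delta_S\|,\qquad k>k_0:=\frac{4\Phi u^2}{\phi a^2}.
$$
*Then $\delta^\top H\delta\le4u^2/\phi$ and $\|\delta\|\le6u/\phi$, and at most $k_0$ entries of $H\delta$ have absolute value $a$ or more.*

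*Proof.* Split $S^c$ into blocks $S_1,S_2,\dots$ of size $k$, the last possibly smaller, in decreasing order of $|\delta_j|$. Then
$$
\sum_{j\ge2}\|\delta_{S_j}\|\le\|\delta_{S^c}\|_1/\sqrt k\le\tfrac12\sqrt{\phi/\Phi}\,\|\delta_S\| .
$$
Hence $(\delta^\top H\delta)^{1/2}\ge\frac12\sqrt\phi\,\|\delta_{S\cup S_1}\|$ and $\|\delta\|\le\frac32\|\delta_{S\cup S_1}\|$. Together with $\delta^\top H\delta\le u\|\delta_S\|$, this gives the first two claims. For $|F|\le k$, the Cauchy–Schwarz inequality gives $\|(H\delta)_F\|^2\le\Phi\,\delta^\top H\delta\le k_0a^2$. So there cannot be $\lfloor k_0\rfloor+1\le k$ entries of size $a$ or more. ∎

**Lemma A.5.** *Let the assumptions of Section 3.1 hold, and let $d=d_n=o(\sqrt N)$.*

*(a) $|E_\lambda|\le Cd$ and $\|\gamma^\lambda\|\le C$. If $J$ is adequate and $|J|=o(\sqrt N)$, then $\|\gamma^\lambda-\gamma(J)\|\le C(\lambda|J|^{1/2}+h)$.*

*(b) $\hat J$ is $d$-localized with core $E_\lambda$, and*
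$$
\|\tilde\gamma-\gamma^\lambda\|+\lambda\|(\tilde z-z^\lambda)_{\hat J}\|=O_P(\sqrt{d/N_b}).
$$

*(c) $\|\gamma(\hat J)-\gamma^\lambda\|=O_P(\lambda\sqrt d+h)$.*

*(d) (3.2) holds for every $m_n=o(\min\{\lambda^{-2},\sqrt N\})$.*

*Proof.* Write $E=E_\lambda$. By (TP),
$$
d\log p\le\lambda^{-2}\log p\le N_b/C_\lambda^2. \tag{A.4}
$$

(a) Comparison with $\gamma=0$ gives $v_{\gamma^\lambda}^\top M_bv_{\gamma^\lambda}\le C$. For $F\subseteq E$ with $|F|\le\sqrt N$, the Cauchy–Schwarz inequality yields
$$
|F|\lambda^2\underline w^2/4\le\|c_F(\gamma^\lambda)\|^2\le\|G_{FF}\|\;v_{\gamma^\lambda}^\top M_bv_{\gamma^\lambda}\le C .
$$
This proves $|E|\le Cd$ when $d=\lambda^{-2}$.

Now let $J$ be adequate and put $\delta=\gamma^\lambda-\gamma_b(J)$, so that $G\delta=c(\gamma_b(J))-c(\gamma^\lambda)$. The entry $c_k(\gamma_b(J))=\mathbb E(K_bZ^{(k)}r(J,b))$ vanishes for $k\in J$ and is at most $\lambda w_k/4$ in absolute value otherwise. By (A.1),
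$$
\delta^\top G\delta+\tfrac34\lambda\underline w\|\delta_{J^c}\|_1\le\lambda\bar w|J|^{1/2}\|\delta_J\| .
$$
Moreover, $|(G\delta)_k|\ge\lambda\underline w/4$ for $k\in E$. Lemma A.4 with $a=\lambda\underline w/4$ and a block size of order $1+|J|$ gives $\|\delta\|\le C\lambda|J|^{1/2}$ and $|E|\le C|J|$. This covers the case $d=1+s_n$ and, with Lemma A.1, the last claim. Since $v_{\gamma^\lambda}$ is short, (RSE) gives $\|\gamma^\lambda\|\le C$.

(b) Put $\delta=\tilde\gamma-\gamma^\lambda$ and
$$
\eta_k=\hat c_k(\gamma^\lambda)-c_k(\gamma^\lambda)+\lambda(w_k-\hat w_k)z_k^\lambda .
$$
Subtracting the two conditions in (A.1) gives
$$
(\hat G\delta)_k=\eta_k+\lambda\hat w_k(z_k^\lambda-\tilde z_k). \tag{A.5}
$$
By (A.4), $d=o(N_b)$. Lemma A.2(b), applied to the deterministic set $E$, and the moment bound for $\hat w_k$ therefore show that $\|\eta_E\|=O_P(\sqrt{d/N_b})$.

Let $a=\lambda\underline w/8$. For large $C_\lambda$, the following statements hold with probability tending to one.

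- We have $\min_k\hat w_k\ge\underline w/2$ and $\|\eta\|_\infty\le a$. This follows from Lemma A.2(a) with $t=2\log p$.
- All principal submatrices of $\hat G$ of order at most $|E|+\lceil d\rceil$ have eigenvalues between two positive constants. Indeed, Lemma A.2(a) with $t=Cd\log p$, a union bound over index sets and nets, and (A.4) show that they are within $C/C_\lambda$ of those of $G$.

Monotonicity of subgradients gives $\delta_k(z_k^\lambda-\tilde z_k)\le0$ for all $k$. For $k\notin E$, this product is at most $-|\delta_k|/2$. Multiplying (A.5) by $\delta_k$ and summing, we obtain
$$
\delta^\top\hat G\delta+a\|\delta_{E^c}\|_1\le\|\eta_E\|\,\|\delta_E\| .
$$
By (A.5), we also have $|(\hat G\delta)_k|\ge a$ for $k\in\hat J\setminus E$.

Apply Lemma A.4 with block size $\lceil d\rceil$. This is permitted because $k_0=O_P(d/(N_b\lambda^2))=O_P(d/\log p)=o_P(d)$. It gives $|\hat J\setminus E|\le k_0$, so $\hat J$ is $d$-localized, and it gives $\|\delta\|\le C\|\eta_E\|$. Finally, $\|(\hat G\delta)_{\hat J}\|\le C\|\eta_E\|$ and $\|\eta_{\hat J}\|^2\le\|\eta_E\|^2+k_0a^2\le C\|\eta_E\|^2$. The bound on $(\tilde z-z^\lambda)_{\hat J}$ follows from (A.5).

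(c) The normal equations give
$$
(\gamma_b(\hat J)-\tilde\gamma)_{\hat J}=G_{\hat J\hat J}^{-1}\big(c(\gamma^\lambda)-G\delta\big)_{\hat J}.
$$
This has norm $O_P(\lambda\sqrt d)$ by (A.1) and (b), since $N_b^{-1/2}\le\lambda$. Now use (b) and Lemma A.1.

(d) Since $\tilde\gamma$ is supported on $\hat J$ and $\|\delta\|=o_P(1)$,
$$
\sigma^2(\gamma(\hat J))\le\sigma^2(\tilde\gamma)=\sigma^2(\gamma^\lambda)+o_P(1).
$$
For $|J|\le m_n$, compare the population Lasso criterion at $\gamma^\lambda$ and at $\gamma(J)$. By Lemma A.1 and $\|\gamma(J)\|_1\le C\sqrt{m_n}$, we get $\sigma^2(\gamma^\lambda)\le\sigma^2(\gamma(J))+C(h+\lambda\sqrt{m_n})$, uniformly in $J$. ∎

### A.5 Bandwidths of the Same Order

We show that the population Lasso path is nearly affine around most penalties. At such a penalty, the sets that the sample is likely to select all have nearly the same regression coefficient. The constants in the next lemma do not depend on the dimension.

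**Lemma A.6.** *Let $x,y:[0,1]\to[0,\infty)^q$ satisfy $x(t)^\top y(t)=0$ for all $t$, and let $x$ be $L$-Lipschitz. Suppose that $y-Hx$ is affine, where $H$ is symmetric with eigenvalues in $[\phi,\Phi]$ and $\phi>0$. Put $\kappa=\Phi/\phi$ and define $\nu\in(0,1)$ by $2^{-\nu}=1-1/(100\kappa)$. Then, for $\rho=2^{-j}$ with $j\ge1$,*
$$
\int_\rho^{1-\rho}\|x(t+\rho)-2x(t)+x(t-\rho)\|^2dt\le42L^2\rho^{2+\nu}.
$$

*Proof.* A non-negative function has derivative zero wherever it vanishes and is differentiable. Hence $x'^\top y'=0$ almost everywhere.

Let $u_j$ be the step function obtained by averaging $x'$ over the dyadic intervals of length $\rho=2^{-j}$. Put $x_i=x(i\rho)$ and $\Delta^2x_i=x_{i+1}-2x_i+x_{i-1}$, and likewise for $y$, so that $\Delta^2y_i=H\Delta^2x_i$. Define
$$
e_j=\int_0^1\|x'-u_j\|^2,\qquad S_j=\rho^{-1}\sum_{i=1}^{2^j-1}\|\Delta^2x_i\|^2 .
$$
Thus $S_j$ is $\rho$ times the sum of the squared jumps of $u_j$.

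On $I=[i\rho,(i+1)\rho]$, the deviation of $y'$ from its average is $H(x'-u_j)$. Therefore
$$
\phi\int_I\|x'-u_j\|^2\le-\rho^{-1}(x_{i+1}-x_i)^\top(y_{i+1}-y_i)=\rho^{-1}(x_{i+1}^\top y_i+x_i^\top y_{i+1}).
$$
Let $I$ be neither the first nor the last interval, and consider a coordinate in which $x_{i+1}$ and $y_i$ are both positive. In that coordinate $x_i=y_{i+1}=0$, so $x_{i+1}\le\Delta^2x_i$ and $y_i\le\Delta^2y_{i+1}$. It follows that $x_{i+1}^\top y_i\le\Phi\|\Delta^2x_i\|\|\Delta^2x_{i+1}\|$, and the same bound holds for $x_i^\top y_{i+1}$. Each end interval contributes at most $L^2\rho$ to $e_j$. Summing gives
$$
e_j\le2\kappa S_j+2L^22^{-j}. \tag{A.6}
$$

By orthogonality, $\int\|u_j-u_{j-1}\|^2=e_{j-1}-e_j$. The jumps of $u_j$ are those of $u_{j-1}$ plus those of $u_j-u_{j-1}$, so
$$
\sqrt{S_j}\le\sqrt{S_{j-1}/2}+2\sqrt{e_{j-1}-e_j},\qquad\text{and hence}\qquad S_j\le\tfrac34S_{j-1}+12(e_{j-1}-e_j).
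$$
Let $\Psi_j=S_j+12e_j$. Then $\Psi_j\le\Psi_{j-1}-S_{j-1}/4$, while (A.6) gives $\Psi_{j-1}\le25\kappa S_{j-1}+48L^22^{-j}$. Consequently $\Psi_j\le2^{-\nu}\Psi_{j-1}+L^22^{-j}$. As $\Psi_0\le12L^2$ and $2^{-\nu}\ge0.99$, iteration yields $\Psi_j\le14L^2\rho^\nu$.

By the Cauchy–Schwarz inequality, the integral in the lemma is at most
$$
\rho^2\int_0^{1-\rho}\|x'(t+\rho)-x'(t)\|^2dt\le3\rho^2(2e_j+S_j)\le3\rho^2\Psi_j .\qquad∎
$$

*Proof of Theorem 2(b).* By Lemma A.1 and (RSE), principal submatrices of $G$ of order at most $\sqrt N$ have condition number at most $\kappa=2\bar C^2$. Take $\nu$ from Lemma A.6, and set $\alpha=\nu/20$ and $d=\lambda_0^{-2}$. For $\lambda\in[\lambda_0,2\lambda_0]$ we have $d_n\le d\le N^{1/10}$. So Lemma A.5 applies, and (3.2) follows. It remains to prove (3.1).

*Step 1: the population path.* Let $\delta=\gamma^\lambda-\gamma^{\lambda'}$ for two penalties in the interval. By (A.1) and monotonicity of subgradients, $\delta^\top G\delta\le\bar w|\lambda-\lambda'|\,\|\delta\|_1$. Since $\delta$ has at most $Cd$ non-zero entries, $\gamma^\lambda$ is unique and
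$$
\|\gamma^\lambda-\gamma^{\lambda'}\|\le C|\lambda-\lambda'|/\lambda_0,\qquad
\|z^\lambda-z^{\lambda'}\|_\infty\le C|\lambda-\lambda'|/\lambda_0^2. \tag{A.7}
$$

Divide $[\lambda_0,2\lambda_0]$ into intervals of equal length $l\asymp\lambda_0^2$, on each of which every $z_k^\lambda$ varies by at most $1/8$. For such an interval $I$, let $E$ be the set $E_\lambda$ at its left end, and let $\varsigma_k$ be the sign of $z_k^\lambda$ there. Throughout $I$, we have $|z_k^\lambda|<5/8$ for $k\notin E$ and $\varsigma_kz_k^\lambda\ge3/8$ for $k\in E$. Thus $\gamma^\lambda$ is supported on $E$, and the functions
$$
x_k(\lambda)=\varsigma_k\gamma_k^\lambda,\qquad y_k(\lambda)=\lambda w_k-\varsigma_kc_k(\gamma^\lambda),\qquad k\in E,
$$
are non-negative with $x_ky_k=0$. Also, $y-Hx$ is affine for $H=(\varsigma_jG_{jk}\varsigma_k)_{j,k\in E}$.

Rescale $I$ to $[0,1]$ and apply Lemma A.6, with $L\le C\lambda_0$ and a dyadic $\rho\asymp N^{-1/4}$. Put $\omega=\rho l$ and $\Delta^2x(\lambda)=x(\lambda+\omega)-2x(\lambda)+x(\lambda-\omega)$. Let $\Lambda_n$ consist of all $\lambda$ such that $\lambda\pm\omega$ lie in one interval $I$ and
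$$
\|\Delta^2x(\lambda)\|\le\lambda_0\rho^{1+\nu/4}. \tag{A.8}
$$
By Markov's inequality, $\Lambda_n$ omits a fraction $O(\rho^{\nu/2})$ of $[\lambda_0,2\lambda_0]$.

*Step 2: a deterministic coefficient.* Fix $\lambda\in\Lambda_n$ and define
$$
\gamma^*=\gamma^\lambda-\frac\lambda\omega\big(\gamma^{\lambda+\omega}-\gamma^\lambda\big).
$$
It is supported on $E$, and it is bounded by (A.7). Because $c$ is affine, for $k\in E$,
$$
\varsigma_k\gamma_k^*=x_k(\lambda)-\frac\lambda\omega\big(x_k(\lambda+\omega)-x_k(\lambda)\big),\qquad
-\varsigma_kc_k(\gamma^*)=y_k(\lambda)-\frac\lambda\omega\big(y_k(\lambda+\omega)-y_k(\lambda)\big).
$$
Every non-negative function $f$ satisfies $|f(\lambda+\omega)-f(\lambda)|\le f(\lambda)+|\Delta^2f(\lambda)|$. Hence, for any $J\subseteq E$, the normal equations give
$$
\begin{aligned}
\|\gamma_b(J)-\gamma^*\|&\le C\big(\|\gamma^*_{E\setminus J}\|+\|c_J(\gamma^*)\|\big)\\
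&\le C\frac\lambda\omega\big(\|x_{E\setminus J}(\lambda)\|+\|y_J(\lambda)\|+\|\Delta^2x(\lambda)\|\big).
\end{aligned} \tag{A.9}
$$

*Step 3: the selected set.* By Lemma A.5(b), $\|(\tilde z-z^\lambda)_{\hat J}\|=O_P(d/\sqrt N)=o_P(1)$. With probability tending to one, therefore, $\hat J\subseteq E$ and $\tilde z_k=\varsigma_k$ on $\hat J$. In that case $y_k(\lambda)=\lambda w_k|\tilde z_k-z_k^\lambda|$ on $\hat J$, and $x_k(\lambda)=|\tilde\gamma_k-\gamma_k^\lambda|$ on $E\setminus\hat J$. So the first two norms in the last line of (A.9) are $O_P(\sqrt{d/N})$ for $J=\hat J$.

Using $\lambda/\omega\asymp1/(\rho\lambda_0)$, (A.8) and Lemma A.1, we obtain
$$
\sqrt d\,\|\gamma(\hat J)-\gamma^*\|=O_P\big(\lambda_0^{-3}N^{-1/4}+\lambda_0^{-1}N^{-\nu/16}+h\sqrt d\big)=o_P(1).
$$
Proposition A.3(b) gives (3.1). ∎

### A.6 Proof of Theorem 3

Let $R,U_1,\dots,U_p$ be independent uniform signs, independent of $X$. For an integer $q\le p$ and $0\le\beta\le q^{-1/2}$, set
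$$
Z^{(k)}=\sqrt{1+R}\;U_k,\qquad Y=\operatorname{sign}(X)R+\beta\sum_{k\le q}Z^{(k)} .
$$
Given $X$, the variables $\operatorname{sign}(X)R,Z^{(1)},\dots,Z^{(p)}$ are centered and orthonormal, and their unit linear combinations are uniformly sub-Gaussian by Hoeffding's inequality. Thus (D), (RSE) and (TB) hold with a universal constant.

In this design $\tau_Y=0$, $\mathcal B\equiv0$, $G$ is the identity $I_p$, and $w_k=w:=\sqrt{2/3}$. With $E=\{1,\dots,q\}$, the vector $\gamma(J)$ equals $\beta$ on $J\cap E$ and zero elsewhere, and
$$
\mathcal S^2(J)=2C_{\mathcal S}\big(1+\beta^2|E\setminus J|\big).
$$

*Part (a).* Take $\beta=w\lambda$. Since $\lambda\sqrt{b/h}\to0$, we can pass to a subsequence and choose $q\le q_n$ with $q\lambda\sqrt{b/h}\to c_0\in(0,\infty)$. We may also assume that $b/h\to\varrho$ and $q\beta^2\to\chi$. Then $q\to\infty$, $q=o(\sqrt N)$ and $q=o(N_b)$. Moreover $\gamma^\lambda=0$, $E_\lambda=E$, and $z_k^\lambda=1$ on $E$. Lemma A.5 and Proposition A.3(a) give
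$$
\sqrt N\hat\tau_h(\hat J)=\Xi+\beta\sum_{k\in E\setminus\hat J}\zeta_k^{\rm in}+o_P(1),\qquad
\Xi=v_{\gamma(E)}^\top\zeta+\beta\sum_{k\in E\setminus\hat J}\zeta_k^{\rm out}. \tag{A.10}
$$

If $\varrho=0$, then $\Xi=v_{\gamma(\hat J)}^\top\zeta^{\rm out}+o_P(1)$. If $\varrho>0$, then $\chi=0$, and conditioning on the pilot observations shows that $\Xi=v_{\gamma(E)}^\top\zeta+o_P(1)$. In both cases $\Xi/\mathcal S(\hat J)$ converges in distribution to $\mathcal N(0,1)$, as in the proof of Proposition A.3(b). We now find the limit of the middle term in (A.10).

For $k\in E$, define
$$
a_k=N_b^{-1/2}\sum_{|X_i|\le b}\operatorname{sign}(X_i)K^*(|X_i|/h)Z_i^{(k)},\qquad
\xi_k=\sqrt{N_b}\,\big(\mathbb E_n(K_bZ^{(k)}Y)-\beta\big).
$$
By (A.2) and a variance calculation conditional on the $X_i$,
$$
\sum_{k\in E}\big(\sqrt{h/b}\,\zeta_k^{\rm in}-a_k\big)^2=o_P(q). \tag{A.11}
$$
For distinct $j,k\in E$, direct calculation gives
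$$
\mathbb E\big((Z^{(k)})^2Y\,\big|\,X\big)=\operatorname{sign}(X),\qquad \mathbb E\big((Z^{(k)})^2Y^2\,\big|\,X\big)=1+2q\beta^2,
$$
$$
\mathbb E\big(Z^{(j)}Z^{(k)}Y\,\big|\,X\big)=0,\qquad \mathbb E\big(Z^{(j)}Z^{(k)}Y^2\,\big|\,X\big)=4\beta^2\to0 .
$$
By Lyapunov's theorem, $(a_j,\xi_j)$ and $(a_k,\xi_k)$ converge jointly to two independent copies of a centered normal pair $(a,\xi)$. Since $K^*(u)=6(1-u)(1-2u)$,
$$
\operatorname{Var}(\xi)=w^2(1+2\chi),\qquad
\operatorname{Cov}(a,\xi)=2\int_0^1K^*(\varrho u)K(u)\,du=2(3-3\varrho+\varrho^2)>0 .
$$
The pairs are exchangeable and $\mathbb Ea_k^4$ is bounded, so Chebyshev's inequality gives
$$
\frac1q\sum_{k\in E}a_k\mathbb 1(\xi_k\le0)\overset P\to-c_1,\qquad
\frac1q\sum_{k\in E}\mathbb 1(\xi_k\le0)\overset P\to\frac12, \tag{A.12}
$$
where $c_1=\operatorname{Cov}(a,\xi)/\sqrt{2\pi\operatorname{Var}(\xi)}>0$.

It remains to relate $\hat J$ to the signs of the $\xi_k$. For $k\in E$, equation (A.5) reads
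$$
\tilde\gamma_k-\lambda\hat w_k(1-\tilde z_k)=\psi_k,\qquad \psi=\eta-(\hat G-I_p)\tilde\gamma .
$$
Hence $\tilde\gamma_k>0$ if and only if $\psi_k>0$. The vector $\sqrt{N_b}\,\psi_E-\xi_E$ is a sum of three terms, which come from $\hat D_b^\top\hat Q_b^{-1}\hat D_b$, from $\lambda(w_k-\hat w_k)$ and from $(\hat G-I_p)\tilde\gamma$. By Lemmas A.2 and A.5(b),
$$
\|\sqrt{N_b}\,\psi_E-\xi_E\|=O_P\big(q/\sqrt{N_b}+\lambda\sqrt q\big)=o_P(\sqrt q).
$$
If $k\in E$ and $\tilde\gamma_k<0$, then $|\tilde z_k-z_k^\lambda|=2$. By Lemma A.5(b), this happens for $O_P(q/(N_b\lambda^2))=o_P(q)$ indices.

For each $t>0$, the number of $k\in E$ with $\mathbb 1(k\notin\hat J)\ne\mathbb 1(\xi_k\le0)$ is thus at most $\#\{k\in E:|\xi_k|\le t\}+o_P(q)$. As $\xi$ has no atom, this number is $o_P(q)$. Combining this with (A.11), (A.12), $\sum_ka_k^2=O_P(q)$ and the Cauchy–Schwarz inequality, we obtain
$$
\beta\sum_{k\in E\setminus\hat J}\zeta_k^{\rm in}\overset P\to-wc_0c_1,\qquad
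\mathcal S^2(\hat J)\overset P\to C_{\mathcal S}(2+\chi).
$$
By (A.10), part (a) holds with $c=wc_0c_1/\sqrt{C_{\mathcal S}(2+\chi)}$.

*Part (b).* Suppose that $m_n\lambda^2\to\infty$ along a subsequence. Take $q=m_n$ and $\beta=m_n^{-1/2}=o(\lambda)$. The empty set is then adequate, $d_n=1$ and $E_\lambda=\emptyset$. By Lemma A.5(b), $\hat J=\emptyset$ with probability tending to one. But $\mathcal S^2(\emptyset)=2\mathcal S^2(E)=4C_{\mathcal S}$, which contradicts (3.2).

Hence $m_n=O(q_n)$ for $q_n=\min\{p,\lfloor\lambda^{-2}\rfloor\}$. Part (a) forces $q_n\lambda\sqrt{b/h}\to0$. By (TP),
$$
C_\lambda m_n\sqrt{\log p/N}\le m_n\lambda\sqrt{b/h}\to0 .\qquad∎
$$
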